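# The Sample Complexity Exponents of High-dimensional Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How many noisy evaluations are needed to maximize a sample from a Gaussian process (GP) with a large number $d$ of relevant variables? We determine the logarithm of this number up to a factor $1+o(1)$, for the squared-exponential kernel and a general class of smooth stationary product kernels. The optimal average regret has a sharp threshold at $e^{S_*d}$ evaluations, where $S_*$ is the entropy of the spectrum of the one-dimensional kernel. Reaching a fixed fraction $\alpha<1$ of the maximum takes $\exp\big((C_\alpha+o(1))(d\log d)^{\alpha^2}\big)$ evaluations, with $C_\alpha$ explicit. Behind both results is one formula for the optimal value under every superpolynomial budget. Our impossibility results allow arbitrary adaptive, noise-free linear measurements. They are matched by group testing followed by random sampling and GP regression, whatever the number of irrelevant variables.

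## 1. Introduction

We study the maximization of a high-dimensional function from noisy evaluations. Chen, Castro & Krause (2012) model the function as a squared-exponential GP on $[-1,1]^D$ with bandwidth $b$ and $d$ unknown active variables. They show that the extrinsic dimension $D$ costs little. This leaves the cost of the intrinsic dimension $d$. Their regret bound contains the term $\sqrt T(\log T)^{d/2+1}$, which falls below the horizon $T$ only when $\log T$ is of order $d\log d$.

In this paper we find the true cost. In their model, the number $T_\alpha$ of evaluations needed to reach a fraction $\alpha\in(0,1)$ of the expected maximum satisfies
$$\log T_\alpha=(1+o(1))\,\frac{1-\alpha^2}{e\alpha^2}\Big(\frac{4d\log d}{\pi b^2}\Big)^{\alpha^2}.$$
Polynomial budgets therefore achieve a vanishing fraction, while every fixed fraction is within reach of a subexponential budget. For vanishing average regret the threshold is $\log T=(S_*+o(1))d$, with $e^{S_*}$ of order $1/b$ for $b\le1$. Section 5 states these results and the full trade-off between budget and value.

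**Related Work** GP optimization is usually analyzed through the information gain (Srinivas et al., 2010). The sharper Bayesian rates of Scarlett (2018) and Iwazaki (2025) concern $T\to\infty$ in fixed dimension. The lower bounds of Scarlett et al. (2017) and Ma & Scarlett (2026) concern worst-case functions rather than GP samples. Closest to our question, Wüthrich et al. (2021) guarantee a fraction of roughly $\sqrt{\log T/\log N}$ of the maximum on $N$ points. Discretizing our domain gives $\log N\asymp d\log d$. Wu et al. (2023) observe that local search does surprisingly well on high-dimensional GP samples, and Benning & Döring (2026) describe a fixed number of gradient steps as $d\to\infty$. Huang & Sellke (2022) find the limit of Lipschitz algorithms on spin glasses, whose correlation length is comparable to the diameter of the domain.

The exponent $S_*$ is known to govern mean-square *approximation* of product fields (Lifshits & Tulyakova, 2006), by the same mechanism as quantum source coding (Schumacher, 1995). That gives no lower bound for an optimizer, which may adaptively choose a small region to learn. We bound the volume of any such region. This is an image-size problem in the sense of Ahlswede et al. (1976), whose quantum version was studied by Cheng et al. (2021). We treat it with an inequality of King (2003). We also use the selection-bias argument of Russo & Zou (2016), planting (Achlioptas & Coja-Oghlan, 2008), and amplification by concentration (Frieze, 1990).

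## 2. Model and Problem Statement

Let $f:[-a,a]^D\to\mathbb R$ be a centered GP with covariance $\prod_{i\in\mathcal A}\kappa(x_i-x_i')$. The active set $\mathcal A$ is unknown and has known size $d$. We assume that $\kappa(t)=\mathbb E\cos(\omega t)$, where $\omega$ has a symmetric density and
$$\mathbb E\omega^2=1,\qquad \mathbb E|\omega|^{2+\gamma}<\infty\quad\text{for some }\gamma\in(0,2].$$
The first condition fixes the unit of length. Up to scaling, the model of Chen et al. is $\kappa(t)=e^{-t^2/2}$ with $a=\sqrt2/b$. Products of Matérn kernels of smoothness greater than 1 also qualify.

An algorithm chooses $x_t$ from the past and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$. Its regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. Define
$$M=\mathbb E\max f,\qquad V_T=\sup_{\text{algorithms}}\ \min_{\mathcal A}\ \frac1T\sum_{t\le T}\mathbb Ef(x_t).$$
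The optimal expected regret is $T(M-V_T)$. We fix $\kappa,a,\sigma$ and let $d\to\infty$, with $D\ge d$ arbitrary. Positive constants $C,c_0,c_1,\dots$ may depend on fixed quantities, but never on $d$, $D$ or $T$.

**Notation:** When $D=d$, write $Q=[-a,a]^d$, $Q_\delta=[-a-\delta,a+\delta]^d$ and $K(z)=\prod_i\kappa(z_i)$. Choose vectors $\varphi(t)$ in a Hilbert space with $\langle\varphi(s),\varphi(t)\rangle=\kappa(s-t)$, and let $\phi(x)=\bigotimes_i\varphi(x_i)$. Then $f(x)=G(\phi(x))$ for an isonormal Gaussian process $G$, which extends $f$ continuously to $\mathbb R^d$. The assumptions give
$$K(z)\ge1-\tfrac12|z|^2,\qquad \|\phi(x)-\phi(y)\|\le|x-y|,\qquad |\kappa(t)|\le e^{-c_0t^2}\ \text{ for }|t|\le2a+2.\tag{1}$$
We write $|A|$ for volume and $h$ for differential entropy.

**Gaussian Inequalities:** Let $Z$ be a centered Gaussian process on a subset of a ball of radius $R$ in $\mathbb R^d$. Suppose its variance is at most $s^2$ and $\|Z(x)-Z(y)\|_{L^2}\le\theta|x-y|$. We use three standard facts (Adler & Taylor, 2007).

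- *Borell–TIS:* each tail of $\sup Z-\mathbb E\sup Z$ at distance $t$ is at most $e^{-t^2/2s^2}$.
- *Sudakov–Fernique:* $\mathbb E\sup Z\le\theta R\sqrt d$.
- *Dudley:* if $\theta\le2$ and $s\le1\le R$, then $\mathbb E\sup|Z|\le Cs\sqrt{d\log(2R/s)}$.

In particular, $\|\sup_Q|f|\|_{L^2}\le Cd$.

## 3. Variable Selection

At our budgets, the irrelevant variables can be removed at negligible cost. We combine the diagonal differences of Chen et al. with random grouping of coordinates (Nayebi et al., 2019).

**Proposition 3.1.** *An algorithm for $D=d$ can be converted into one for arbitrary $D$ and unknown $\mathcal A$, losing at most $Cd^2T^{-1/20}$ in expected average reward.*

*Proof.* Assign the coordinates independently and uniformly to $N=\lfloor T^{1/10}\rfloor$ groups. For each group $I$, average $N^4$ noisy measurements of $f(a\mathbf 1_I)-f(0)$. Keep $I$ if the average exceeds $1/N$ in absolute value. This uses at most $2\sqrt T$ evaluations.

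With probability at least $1-d^2/N$, no group contains two active variables. The true difference is then zero for an inactive group and $\mathcal N(0,2-2\kappa(a))$ for an active one. The latter lies in $[-2/N,2/N]$ with probability at most $C/N$. By Chebyshev's inequality, each average errs by more than $1/N$ with probability at most $2\sigma^2/N^2$. So, except with probability $Cd^2/N$, exactly the $d$ active groups are kept.

Run the given algorithm on fresh samples, treating each kept group as one coordinate. Outside the failure event, this agrees with a run that is told the active groups. Cauchy–Schwarz and $\|\sup|f|\|_{L^2}\le Cd$ bound the loss from failure and from the lost rounds. ∎

From now on $D=d$. For impossibility results, this amounts to revealing $\mathcal A$.

## 4. Optimization

We show that an optimizer can do no better than learn $f$ on a region of the largest affordable volume and take the maximum there. Both the volume and its price are described by one-dimensional entropies.

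### 4.1. The Entropy Profile

For a distribution $\pi$ on $\mathbb R$, let $\rho_\pi=\int\varphi(t)\varphi(t)^*\pi(dt)$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to one. The nonzero ones are those of the integral operator with kernel $\kappa(s-t)$ on $L^2(\pi)$. Define
$$S(\pi)=\sum_j\lambda_j\log\frac1{\lambda_j},\qquad S_q(\pi)=-\frac1{q-1}\log\sum_j\lambda_j^q\quad(q>1).$$
Let $S_*>0$ be the value of $S$ at the uniform distribution on $[-a,a]$. The *entropy profile* is
$$H(c)=\sup\Big\{\frac1k\sum_{i=1}^kh(\pi_i):\ k\ge1,\ \ \pi_i\text{ on }[-a,a],\ \ \frac1k\sum_{i=1}^kS(\pi_i)<c\Big\},\qquad c>0.$$

**Lemma 4.1.** *The following hold uniformly over distributions $\pi$ on $[-a-1,a+1]$.*

*(a) $S$ is uniformly continuous in the Wasserstein distance $W_1$. Moreover, $\sum_j\lambda_j\log^2\lambda_j\le C$ and $S-C(q-1)\le S_q\le S$.*

*(b) As $m=1-\lambda_1\to0$, we have $h(\pi)\le\frac12\log(2\pi em)+o(1)$.*

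*(c) If the second and fourth moments of $\pi$ are at most $m$ and $3m^2$, with $m\le1/2$, then $S(\pi)\le m\log(1/m)+Cm$ and $\sum_j\lambda_j\log^2\lambda_j\le Cm\log^2m$.*

*Proof.* Projection onto the span of $\varphi(t_1),\dots,\varphi(t_N)$ gives
$$\sum_{j>N}\lambda_j\le\int\min_k|t-t_k|^2\,\pi(dt).\tag{2}$$

(a) Equally spaced points give $\lambda_j\le C/j^2$, which bounds the sum. Each eigenvalue is continuous in $W_1$. Hence $S$ is continuous by dominated convergence, and uniformly so by compactness. The lower bound on $S_q$ follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and the upper bound from Jensen's inequality.

(b) For independent $X,X'\sim\pi$, we have $\mathbb E\kappa^2(X-X')=\operatorname{tr}\rho_\pi^2\ge1-2m$. By (1), $\operatorname{Var}X\le Cm$. The interval $J$ of radius $m^{1/4}$ about the mean therefore misses mass $\zeta\le C\sqrt m$. Since $1-\kappa^2(t)\sim t^2$ near zero, $\operatorname{Var}(X\mid X\in J)\le(1+o(1))m$. Split the entropy according to $J$ and use the Gaussian maximum-entropy bound on $J$. The remaining terms are $O(\zeta\log(1/\zeta)+\zeta\log(1/m))=o(1)$.

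(c) The single point $0$ in (2) gives $1-\lambda_1\le m$. The midpoints of $N$ equal cells of $[-\sqrt{mN},\sqrt{mN}]$ give $\sum_{j>N}\lambda_j\le4m/N$. Thus $\lambda_j/m\le\min(1,C/j^2)$ for $j\ge2$. For these $j$, write $\log(1/\lambda_j)=\log(1/m)+\log(m/\lambda_j)$ and sum. The terms with $j=1$ are $O(m)$. ∎

**Lemma 4.2.** *The function $H$ is finite, nondecreasing, concave and continuous. It equals $\log2a$ exactly when $c\ge S_*$. As $c\to0$,*
$$H(c)=\frac12\log\frac{2\pi e\,c}{\log(1/c)}+o(1).\tag{3}$$

*Proof.* Put $m_0=c/\log(1/c)$ and fix $\epsilon\in(0,1)$. Condition $\mathcal N(0,(1-\epsilon)m_0)$ on $[-a/2,a/2]$. For small $c$, this distribution has $S<c$ by Lemma 4.1(c). This proves the lower bound in (3), and finiteness follows since $H\le\log2a$. Monotonicity is clear. Concatenating lists of equal length gives midpoint concavity, and hence concavity and continuity.

The uniform distribution shows that $H(c)=\log2a$ for $c\ge S_*$. By Pinsker's inequality and Lemma 4.1(a), for each $\epsilon>0$ there is $\delta>0$ such that $h(\pi)>\log2a-\delta$ implies $S(\pi)>S_*-\epsilon$. Every $\pi$ on $[-a,a]$ thus satisfies
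$$S(\pi)\ge S_*-\epsilon-(S_*/\delta)(\log2a-h(\pi)).$$
Averaging shows that $H(c)<\log2a$ for $c<S_*-\epsilon$.

For the upper bound in (3), set
$$q=1+\frac{\epsilon}{\log(1/c)},\qquad m_1=c^{1-\epsilon},\qquad\epsilon'=1-m_1^{q-1}=1-e^{-\epsilon(1-\epsilon)},\qquad\theta=\frac{\epsilon}{2\epsilon'c}.\tag{4}$$
Let $\pi$ be any distribution on $[-a-1,a+1]$, and let $\bar m=\min(1-\lambda_1,m_1)$. For small $c$, its spectrum is majorized by $(1-\bar m,\bar m)$. Therefore
$$\sum_j\lambda_j^q\le(1-\bar m)^q+\bar m^q\le1-\epsilon'\bar m,$$
which gives $\theta S_q(\pi)\ge\bar m/(2m_0)$.

If $\bar m<m_1$, Lemma 4.1(b) and maximization over $\bar m$ give $h-\theta S_q\le\frac12\log(2\pi em_0)-\frac12+o(1)$. If $\bar m=m_1$, then $h-\theta S_q\le C-c^{-\epsilon}/2$, which is smaller still. Thus
$$\theta c+\sup_\pi\,[h(\pi)-\theta S_q(\pi)]\le\tfrac12\log(2\pi em_0)+\tfrac12(\epsilon/\epsilon'-1)+o(1).\tag{5}$$
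The left side bounds $H(c)$ because $S_q\le S$. Finally, $\epsilon/\epsilon'\to1$ as $\epsilon\to0$. ∎

The maximum of $f$ on a region of volume $e^{du}$ will be described by
$$\Lambda(u)=\sqrt{d\,(\ell(u)+\log\ell(u))},\qquad\ell(u)=\log\frac d{2\pi}+2u.$$
For fixed $\epsilon$, as $\ell(u)\to\infty$,
$$\Lambda(u+\epsilon)-\Lambda(u)=(\epsilon+o(1))\sqrt{d/\ell(u)}.\tag{6}$$

For the rest of this section, assume $\log T/\log d\to\infty$ and put
$$c=\frac{\log T}d,\qquad L=\ell(H(c)).$$
By passing to subsequences, we may assume $c\to c_\infty\in[0,\infty]$. Lemma 4.2 gives $e^L\asymp d$ if $c_\infty>0$, and $e^L\asymp dm_0$ if $c_\infty=0$. In both cases $L\to\infty$ and $L=O(\log d)$. By (6), errors of size $o(\sqrt{d/L})$ are negligible.

### 4.2. The Learnable Volume

Measuring $G$ on a subspace $W$ explains a fraction $\|P_W\phi(x)\|^2$ of the variance of $f(x)$. For $\delta,v\in(0,1]$, define
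$$A(W,v)=\{x\in Q_\delta:\|P_W\phi(x)\|^2\ge v\}.$$

**Proposition 4.1.** *Let $q>1$, $q'=q/(q-1)$ and $\theta q'>1$. If $\dim W\le T$, then*
$$\log|A(W,v)|\le d\sup_\pi\,[h(\pi)-\theta S_q(\pi)]+\theta\log T+\theta q'\log(1/v),$$
*where $\pi$ ranges over distributions on $[-a-\delta,a+\delta]$.*

The subspace is arbitrary, yet the bound involves only a one-dimensional optimization.

*Proof.* Write $\|\cdot\|_q$ for the Schatten norm. King (2003) showed that vectors $b_k$ and positive trace-class operators $\Sigma_k$ satisfy
$$\Big\|\sum_kb_kb_k^*\otimes\Sigma_k\Big\|_q\le\Big\|\sum_k\|\Sigma_k\|_q\,b_kb_k^*\Big\|_q.\tag{7}$$
We recall the argument. Rescale so that $\|\Sigma_k\|_q=1$, and let $B$ have columns $b_k$. The operator on the left is $(B\otimes I)(\bigoplus_k\Sigma_k)(B\otimes I)^*$. The Lieb–Thirring inequality states that $\operatorname{tr}(FEF^*)^q\le\operatorname{tr}((F^*F)^qE^q)$ for $E\succeq0$ and $q\ge1$. It bounds the $q$-th power of the left side by $\sum_k[(B^*B)^q]_{kk}=\operatorname{tr}(BB^*)^q$, as required. By step-function approximation of $\varphi$, (7) also holds for the integrals below.

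Let $r$ be the conjugate exponent of $r'=\theta q'$. For $g\ge0$ on $Q_\delta$, put $\Phi_d(g)=\int g(x)\phi(x)\phi(x)^*dx$. Let $\Gamma=\sup_{g\ge0}\|\Phi_1(g)\|_q/\|g\|_{L^r}$. By (7) and induction on $d$,
$$\|\Phi_d(g)\|_q\le\Big\|\Phi_1\big(t\mapsto\|\Phi_{d-1}(g(t,\cdot))\|_q\big)\Big\|_q\le\Gamma^d\|g\|_{L^r}.$$
For $A=A(W,v)$, Hölder's inequality now gives
$$v|A|\le\operatorname{tr}\big(P_W\Phi_d(\mathbf 1_A)\big)\le T^{1/q'}\Gamma^d|A|^{1/r}.$$
For a density $\pi$, we have $r'\log\|\rho_\pi\|_q=-\theta S_q(\pi)$. Jensen's inequality gives $-r'\log\|\pi\|_{L^r}\le h(\pi)$. Hence $r'\log\Gamma\le\sup_\pi[h-\theta S_q]$, and the claim follows by taking logarithms. ∎

**Proposition 4.2.** *For each $\epsilon>0$ there is $\delta\in(0,1]$ such that, for large $d$, all $v\in(0,1]$ and all $W$ of dimension at most $T$,*
$$\log|A(W,v)|\le d\,(H(c)+\epsilon)+(d/L)\log(1/v).$$

*Proof.* If $c_\infty\ge S_*$, use $|A|\le(2a+2\delta)^d$.

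If $0<c_\infty<S_*$, let $\theta>0$ be a supergradient of $H$ at $c_\infty$. Every $\pi$ on $[-a,a]$ satisfies $h(\pi)-\theta S(\pi)\le H(c_\infty)-\theta c_\infty$. By rescaling and Lemma 4.1(a), this stays true up to $\epsilon/2$ on a slightly larger interval and with $S_q$ in place of $S$, for a fixed $q$ close to 1. Apply Proposition 4.1, in which $\theta q'$ is now a constant exceeding 1.

If $c_\infty=0$, use the parameters (4), with a sufficiently small $\epsilon$ there, and apply (5) and (3). Here $1<\theta q'\le C/m_0\le Cde^{-L}\le d/L$ for large $d$. ∎

### 4.3. A Bound for All Algorithms

We allow the algorithm to observe $G(\psi_t)$ exactly, for arbitrary adaptively chosen vectors $\psi_t$. This includes function values, derivatives and integrals. Such an algorithm can simulate observation noise.

**Theorem 4.1.**

***Adaptive Search:*** *Uniformly over algorithms that make at most $T$ measurements, the last of which is $f(X)$ with $X\in Q$,*
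$$\mathbb Ef(X)\le\Lambda(H(c)+o(1)).$$

***Fixed Regions:*** *Fix $u$ and $\delta\in(0,1]$. If the $\delta$-neighborhood of a deterministic compact set $B\subseteq Q$ has volume at most $e^{du}$, then $\mathbb E\max_Bf\le\Lambda(u+o(1))$.*

The learned region depends on $f$. However, a point is known to enter it *before* any appreciable part of its value has been revealed. The proof exploits this order of events.

*Proof.* Fix $\epsilon>0$ and take $\delta$ from Proposition 4.2. By conditioning on its internal randomness, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $T$ measurements.

*Step 1: smoothing.* Let $\eta^2=1/(dL)$. Let $\xi$ be an independent $\mathcal N(0,\eta^2I)$ vector conditioned on $|\xi|\le\delta$. For large $d$, the discarded event has probability at most $e^{-d}$. Hence
$$h(\xi)=\frac d2\log\frac{2\pi e}{dL}+o(d).$$
Put $\bar f(x)=\mathbb E_\xi f(x+\xi)$, $w=e^{-\eta^2\omega^2/2}$ and $\chi=(\mathbb Ew)^d$. Jensen's inequality gives $e^{-1/(2L)}\le\chi\le1$. Without the conditioning, the spectral representation gives
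$$\operatorname{Var}(\bar f(x)-\chi f(x))=(\mathbb Ew^2)^d-(\mathbb Ew)^{2d}\le d\,\mathbb E(1-w)^2\le d\,\mathbb E|\eta\omega|^{2+\gamma}\le Cd^{-\gamma/2}.$$
The conditioning changes the standard deviation by at most $2e^{-d}$. By Dudley's bound, $\mathbb E\sup_Q|\bar f-\chi f|=o(\sqrt{d/L})$. So $Y=X+\xi$ satisfies
$$\chi\,\mathbb Ef(X)\le\mathbb Ef(Y)+o(\sqrt{d/L}).\tag{8}$$

*Step 2: splitting by explained variance.* Let $W_t=\operatorname{span}(\psi_1,\dots,\psi_t)$ and $U_t(x)=\|P_{W_t}\phi(x)\|^2$. Let $\mu_t$ be the posterior mean, and set $\mu_{T+1}=f$ and $U_{T+1}=1$. The first $t-1$ observations determine $U_t$. Given them, $\mu_t(x)-\mu_{t-1}(x)$ is $\mathcal N(0,U_t(x)-U_{t-1}(x))$.

Put $v_0=2$ and $v_j=4^{-j}L^{-3}$ for $j\ge1$. Define $A_j=A(W_T,v_j)$ and
$$\Delta_j(x)=\sum_{t=1}^{T+1}\mathbf 1\{v_j\le U_t(x)<v_{j-1}\}\,(\mu_t(x)-\mu_{t-1}(x)).$$
Then $f=\sum_{j\ge1}\Delta_j$. The conditional variances in $\Delta_j(x)$ sum to at most $s_j^2=\min(1,v_{j-1})$.

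Fix $x\in Q_\delta$ and let $\tau$ be the first $t$ with $U_t(x)\ge v_j$. Then $x\in A_j$ exactly when $\tau\le T$. The event $\{\tau=t\}$ is determined before observation $t$, and $\Delta_j(x)$ involves only times $t\ge\tau$. The exponential martingale started at that time gives, for real $\beta$,
$$\mathbb E\big[e^{\beta\Delta_j(x)}\mathbf 1\{x\in A_j\}\big]\le e^{\beta^2s_j^2/2}\,\mathbb P(x\in A_j).\tag{9}$$

*Step 3: selecting a point.* Since $\phi(X)\in W_T$, (1) gives $U_T(Y)\ge K(\xi)^2\ge1/4$. Thus $Y$ belongs to every $A_j$. Given $G$, the Gibbs variational inequality yields
$$\beta\,\mathbb E_\xi\Delta_j(Y)+h(\xi)\le\log\int_{A_j}e^{\beta\Delta_j(x)}dx.$$
Take expectations, apply Jensen's inequality and (9), and optimize over $\beta>0$. With Proposition 4.2, we obtain
$$\mathbb E\Delta_j(Y)\le s_j\sqrt{2(\log\mathbb E|A_j|-h(\xi))}\le s_j\sqrt{d\,\big(L+\log L-1+2\epsilon+3j/L+o(1)\big)},$$
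uniformly in $j$. The same argument bounds $\mathbb E|\Delta_j(Y)|$ with $2|A_j|$ in place of $|A_j|$, so we may sum over $j$. The terms $j\ge2$ contribute $O(\sqrt d/L)$, which is negligible.

Now use (8). Since $\chi^{-2}\le e^{1/L}$, division by $\chi$ adds at most $1+o(1)$ inside the parentheses. Therefore $\mathbb Ef(X)\le\Lambda(H(c)+\epsilon+o(1))$.

For a fixed region, take $L=\ell(u)$ and let $X$ maximize $f$ on $B$. Apply Step 1. Then apply Step 3 once, to $f$ itself on the $\delta$-neighborhood of $B$. ∎

### 4.4. Random Design and Regression

The matching algorithm chooses all its exploration points in advance.

> **Algorithm 1** Random Design and Regression
>
> **Input:** Horizon $T$; sample size $n$; product distribution $\Pi=\bigotimes_i\pi_i$ on $Q$.
>
> 1. Evaluate $f$ at $n$ independent points drawn from $\Pi$.
> 2. Compute the posterior mean $\mu$ and a maximizer $\hat x$ of $\mu$ on $Q$.
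> 3. Play $\hat x$ in all remaining rounds.

Exploration has mean reward zero, and $\mathbb Ef(\hat x)=\mathbb E\max\mu$. Let $s^2(x)$ be the posterior variance. Given the design, $f-\mu$ is a centered Gaussian process whose increments have variance no larger than those of $f$.

Given $x$, define independent variables $I_1,\dots,I_d$ as follows. If $(\lambda_j,e_j)$ is a complete eigensystem of $\rho_{\pi_i}$, then $I_i=\log(1/\lambda_j)$ with probability $\langle\varphi(x_i),e_j\rangle^2$. Write $\mathbb P_x$ for their law. When $x\sim\Pi$, they remain independent and these probabilities become $\lambda_j$. In that case $I_i$ has mean $S(\pi_i)$.

**Lemma 4.3.** *For all $x\in Q$ and $t>0$, averaging over the design gives*
$$\mathbb Es^2(x)\le\mathbb P_x\Big(\sum_iI_i>t\Big)+\frac{(1+\sigma^2)e^t}n.$$

*Proof.* Let $\rho=\bigotimes_i\rho_{\pi_i}$, and let $P$ project onto its eigenspaces with eigenvalue at least $e^{-t}$. The probability in the statement equals $\|(I-P)\phi(x)\|^2$. The weight $w(z)=\langle\phi(z),\rho^{-1}P\phi(x)\rangle$ satisfies $\int w\phi\,d\Pi=P\phi(x)$ and $\int w^2d\Pi\le e^t$.

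Let $y_k$ be the observation at design point $x_k$. Given $G$, the estimate $n^{-1}\sum_kw(x_k)y_k$ has mean $G(P\phi(x))$. Its expected conditional variance is at most $(1+\sigma^2)e^t/n$. The posterior mean has no larger mean squared error. ∎

We next show that a large region contains a point as high as Theorem 4.1 permits.

**Proposition 4.3.** *Let $u=u_d\le\log2a$ satisfy $\ell=\ell(u)\to\infty$. Let $\nu$ be a density on $Q$ with $\nu\{x:\nu(x)\le e^{-du}\}\to1$. Fix $\epsilon>0$ and put*
$$\beta^2=d(\ell+\log\ell-1-\epsilon),\qquad Y=x+g/\beta,$$
*where $x\sim\nu$ and $g\sim\mathcal N(0,I)$ are independent. For large $d$, every deterministic compact set $A$ with $\mathbb P(Y\in A)\ge1/2$ satisfies $\mathbb E\max_Af\ge\Lambda(u-\epsilon)$.*

We plant a peak at a random location and show that this changes the law of $f$ only slightly.

*Proof.* Conditioning $\nu$ on $\{\nu\le e^{-du}\}$ changes probabilities by $o(1)$. So assume $\nu\le2e^{-du}$ everywhere and $\mathbb P(Y\in A)\ge1/2-o(1)$.

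Let $\mathbb P'$ be the law of $f=f_0+\beta K(\cdot-x)$, where $f_0$ is a sample from the prior, independent of $x$. By the Cameron–Martin formula, its density with respect to the prior $\mathbb P$ is
$$Z=\int e^{\beta f(y)-\beta^2/2}\nu(y)\,dy.$$
Take $g=\nabla f_0(x)$, the mean-square gradient. It is standard normal and independent of $x$. Our choice of $\beta$ gives
$$\Theta:=e^{-du+\beta^2/2}(2\pi e/\beta^2)^{d/2}=e^{-\epsilon d/2+o(d)}.$$
We bound $Z$ under $\mathbb P'$ by splitting according to $z=y-x$. Let $t_0>1$ be a large constant. All estimates below hold with probability tending to one.

*Near points: $\ell|z|^2\le t_0$.* With $\psi=\log\kappa$ and $w_i=\psi'(z_i)$,
$$\nabla^2K(z)=K(z)\big(\operatorname{diag}(\psi''(z_i))+ww^{\mathsf T}\big).$$
This tends to $-I$ in operator norm as $|z|\to0$, uniformly in $d$. The derivative of $f_0(x+z)-f_0(x)-\langle g,z\rangle$ in a unit direction $v$ thus has variance $2+2v^{\mathsf T}\nabla^2K(z)v=o(1)$. By Sudakov–Fernique, uniformly over near points,
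$$f(x+z)=\beta+\langle g,z\rangle-\tfrac12\beta|z|^2+o(\sqrt{d/\ell}).\tag{10}$$
Since $|g|^2=d+o(d)$, a Gaussian integral bounds their contribution to $Z$ by $\Theta e^{o(d)}$.

*Intermediate points.* Consider the $O(\log\ell)$ shells $t\le\ell|z|^2\le4t$ with $t=4^kt_0\le\ell^{3/2}$. On all of them, Sudakov–Fernique and Borell–TIS give $\beta(f_0(x+z)-f_0(x))\le5d\sqrt t$. By (1),
$$\beta^2(1-K(z))\ge\tfrac d2\min(c_0t,\ell)\ge\tfrac d2\min(c_0t,t^{2/3}).$$
A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. One shell therefore contributes at most
$$\Theta\exp\Big(d\big[\tfrac12\log5t+5\sqrt t-\tfrac12\min(c_0t,t^{2/3})\big]+o(d)\Big).$$
The bracket is negative when $t_0$ is large enough. So the near and intermediate points together contribute $o(1)$.

*Far points: $|z|^2\ge\sqrt\ell$.* Averaging over $f_0$ bounds their expected contribution by $\exp(\beta^2e^{-c_0\sqrt\ell})=\exp(o(d/\ell))$. Markov's inequality now gives $\log Z\le o(d/\ell)$.

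The point $z=g/\beta$ is near, and (10) gives $f(Y)\ge\beta+d/(2\beta)-o(\sqrt{d/\ell})$. Hence the event
$$\mathcal E=\Big\{\log Z\le o(d/\ell),\ \ \max_Af\ge\beta+\frac d{2\beta}-o(\sqrt{d/\ell})\Big\}$$
has $\mathbb P'(\mathcal E)\ge1/3$, with deterministic error terms that do not depend on $A$. It follows that $\mathbb P(\mathcal E)=\mathbb E'[Z^{-1}\mathbf 1_{\mathcal E}]\ge e^{-o(d/\ell)}$. By Borell–TIS,
$$\mathbb E\max_Af\ge\beta+\frac d{2\beta}-o(\sqrt{d/\ell})=\Lambda(u-\epsilon/2+o(1)).\qquad∎$$

**Theorem 4.2.** *With $n=\lfloor T/d^2\rfloor$ and a suitable $\Pi$, Algorithm 1 has expected average reward at least $\Lambda(H(c)-o(1))$.*

*Proof.* Fix $\epsilon\in(0,1/2)$ and put $u=H(c)-2\epsilon$. We choose a product density $\nu$ below. Let $\beta,Y$ be as in Proposition 4.3, and let $\Pi$ be the law of $Y$ clipped coordinatewise to $[-a,a]$.

If $c_\infty>0$, choose finitely many densities with average $S$ below $c_\infty$ and average $h$ above $H(c_\infty)-\epsilon$. Shrink them slightly so that their supports lie inside $(-a,a)$. Assign them cyclically to the coordinates to form $\nu$. The marginals of $\Pi$ converge to these distributions in $W_1$. By Lemma 4.1(a), for $x\sim\Pi$ the sum $\sum_iI_i$ has mean at most $(1-c_1)\log T$ and variance at most $Cd$.

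If $c_\infty=0$, let each marginal of $\nu$ be $\mathcal N(0,m)$ conditioned on $[-a/2,a/2]$, with $m=(1-\epsilon)m_0$. Lemma 4.1(c) applies to the marginals of $\Pi$ with parameter $m+\beta^{-2}=(1+o(1))m$. Thus $\sum_iI_i$ has mean at most $(1-\epsilon+o(1))\log T$ and variance at most $Cdm\log^2m$.

In both cases the law of large numbers, with (3) in the second, verifies the hypothesis on $\nu$. Clipping occurs with probability $o(1)$, because $|g|/\beta\to0$. Also $\int|x|^2d\Pi\le Ce^L$. Lemma 4.3 with $t=\log(n/d)=(1-o(1))\log T$, together with Chebyshev's inequality, gives
$$\mathbb E\int s^2d\Pi\le Ce^{-L}.$$

Let $A=\{x\in Q:s^2(x)\le e^{-L/2},\ |x|\le e^L\}$. By Markov's inequality, $\Pi(A)\ge3/4$ except for designs of total probability at most $Ce^{-L/2}$. For any design with $\Pi(A)\ge3/4$, Proposition 4.3 and Dudley's bound give
$$\mathbb E\max\mu\ge\mathbb E\max_Af-\mathbb E\sup_A|f-\mu|\ge\Lambda(H(c)-3\epsilon)-Ce^{-L/4}\sqrt{dL}.$$
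For the other designs, $\mathbb E\max\mu\ge0$. All losses, including the exploration rounds, are $o(\sqrt{d/L})$. Let $\epsilon\to0$ slowly. ∎

## 5. Regret and Sample Complexity

Proposition 3.1 and Theorems 4.1 and 4.2 combine to give the optimal value.

**Theorem 5.1.** *If $\log T/\log d\to\infty$, then, uniformly in $D\ge d$,*
$$V_T=\sqrt{d\,(L+\log L+o(1))},\qquad L=\log\frac d{2\pi}+2H\Big(\frac{\log T}d\Big).$$
*If also $\log T=o(d)$, then*
$$V_T=\sqrt{d\,(\log p+\log\log p+1+o(1))},\qquad p=\frac{\log T}{\log(d/\log T)}.$$
*The expected maximum satisfies $M^2/d=\log(2a^2d\log d/\pi)+o(1)$.*

Below exponential budgets, the formula depends on neither the kernel, the bandwidth nor the noise level.

*Proof.* Theorem 4.1 bounds each $\mathbb Ef(x_t)$ from above. Theorem 4.2 and Proposition 3.1 give the matching lower bound, and (3) gives the second formula. For $M$, use Theorem 4.1 with $B=Q$ and arbitrarily small $\delta$, and Theorem 4.2 with $c>S_*$. They show that $M=\Lambda(\log2a+o(1))$. ∎

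**Corollary 5.1.** *For fixed $\alpha\in(0,1)$, the least $T$ with $V_T\ge\alpha M$ satisfies*
$$\log T=(1+o(1))\,\frac{1-\alpha^2}{e\alpha^2}\Big(\frac{2a^2}\pi\,d\log d\Big)^{\alpha^2}.$$

*Proof.* Suppose $\log T\sim k(2a^2d\log d/\pi)^{\alpha^2}$ with $k>0$ fixed. Then $p\sim\log T/((1-\alpha^2)\log d)$, and Theorem 5.1 gives
$$\frac{V_T^2-\alpha^2M^2}d\to\log\frac{ek\alpha^2}{1-\alpha^2}.$$
The sign changes at the stated constant. The upper bound of Theorem 4.1 also covers all smaller budgets. ∎

Above the budget $e^{S_*d}$, Theorem 5.1 only gives $M-V_T=o(\sqrt{d/\log d})$. In fact the average regret drops from divergent to almost exponentially small.

**Theorem 5.2.** *For each $\epsilon\in(0,S_*)$ there is $c_\epsilon>0$ such that the following hold for large $d$ and all $D\ge d$.*

***Below the Threshold:*** *If $T\le e^{(S_*-\epsilon)d}$, every algorithm has $\mathbb ER_T/T\ge c_\epsilon\sqrt{d/\log d}$, even with $\mathcal A$ known and no noise.*

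***Above the Threshold:*** *If $T\ge e^{(S_*+\epsilon)d}$, variable selection followed by Algorithm 1 with uniform $\Pi$ and $n=\lceil e^{(S_*+3\epsilon/4)d}\rceil$ has $\mathbb ER_T/T\le e^{-c_\epsilon d/\log d}$.*

*Proof.* The first claim follows from Theorem 4.1, the value of $M$, the strict inequality $H(S_*-\epsilon)<\log2a$, and (6).

For the second claim, the losses from variable selection and exploration are exponentially small in $d$. It remains to bound $M-\mathbb E\max\mu$. We show that the maximizer $x^*$ of $f$ has exponentially small posterior variance.

Let $\rho$ be the operator of the uniform distribution on $[-a,a]$. Given $y\in[-a,a]$, let $\bar\varphi$ be the average of $\varphi$ over a subinterval of length $\zeta\le a$ containing $y$. Then $\|\varphi(y)-\bar\varphi\|\le\zeta$, and $\langle w,\bar\varphi\rangle^2\le(2a/\zeta)\langle w,\rho w\rangle$ for every $w$. The variable $I$ attached to a coordinate with value $y$ therefore satisfies
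$$\mathbb P_y(I>t)\le\big(\zeta+\sqrt{2ae^{-t}/\zeta}\big)^2\le Ce^{-2t/3},$$
on taking $\zeta=ae^{-t/3}$. Consequently $\iota(y)=\mathbb E_yI$ is a uniform limit of continuous functions. Its average over $[-a,a]$ is $S_*$.

Let $B=\{x\in Q:d^{-1}\sum_i\iota(x_i)\ge S_*+\epsilon/4\}$. Apply Lemma 4.3 with $t=(S_*+\epsilon/2)d$. Bernstein's inequality gives
$$\mathbb Es^2(x)\le e^{-2c_2d}\qquad\text{for all }x\in Q\setminus B.\tag{11}$$

Extend $\iota$ by constants outside $[-a,a]$. For small $\delta$, the $\delta$-neighborhood of $B$ lies in the part of $Q_\delta$ where $d^{-1}\sum_i\iota(x_i)\ge S_*+\epsilon/5$. By Hoeffding's inequality, its volume is at most $(2a+2\delta)^de^{-2c_3d}$, with $c_3$ independent of small $\delta$. Fix $\delta$ so that this is at most $(2a)^de^{-c_3d}$. Theorem 4.1 and (6) give
$$M-\mathbb E\max_Bf\ge(c_3-o(1))\sqrt{d/\log d}.$$
Applying Borell–TIS to both maxima yields $\mathbb P(x^*\in B)\le e^{-c_4d/\log d}$.

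Let $A=\{x\in Q:s^2(x)\le e^{-c_2d}\}$. Since $x^*$ is independent of the design, (11) gives $\mathbb P(x^*\notin A)\le e^{-c_4d/\log d}+e^{-c_2d}$. Finally,
$$M-\mathbb E\max\mu\le\mathbb E(f-\mu)(x^*)\le\mathbb E\sup_A|f-\mu|+Cd\sqrt{\mathbb P(x^*\notin A)}.$$
The first term on the right is exponentially small by Dudley's bound. ∎

**The Squared-Exponential Kernel:** Here $S_*\ge-\log\operatorname{tr}\rho^2\ge\log(2a/\sqrt\pi)$. By (2), $\sum_jj\lambda_j\le1+2a$, so $S_*\le1+\log(1+2a)$. In terms of the bandwidth,
$$\frac{\sqrt{8/\pi}}b\le e^{S_*}\le e\Big(1+\frac{\sqrt8}b\Big).$$
At the bandwidth $b=0.1$ used by Chen et al., vanishing average regret requires more than $15^d$ evaluations for large $d$.

## 6. Conclusions

We determined the value of every superpolynomial evaluation budget for high-dimensional GPs with smooth stationary product kernels. A fixed fraction of the maximum has a stretched-exponential cost, and vanishing average regret has the exact exponential rate $S_*$. Once the variables are selected, independent random sampling attains these exponents. Neither adaptivity, derivative information nor noise-free observations can improve them.

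Our results count evaluations, and we make no claim that the posterior mean can be maximized efficiently. They do not give the precise value of polynomial budgets, or cover non-product kernels such as the isotropic Matérn family.
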